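\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Gr}{Gr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Operator splitting with one Newton step per resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}
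\maketitle

\begin{abstract}
Projective splitting with proximal-Newton steps follows each Newton step with a correction and finds its stepsize by bisection. We ask whether a Newton step on a convex function with Lipschitz Hessian can instead be used as if it were the exact resolvent. The answer depends on where one linearizes. At the current primal iterate, as in the existing algorithm, the uncorrected method can cycle on a convex minimization problem in $\R^4$, however small the tolerances. At the previous output of the same resolvent, one Newton step per iteration suffices for the methods of Spingarn, Douglas--Rachford and Davis--Yin, with any stepsize that the exact method allows. The only safeguard is an explicit relaxation, which is inactive after finitely many iterations. The iterates converge weakly, with residual $o(1/\sqrt{k})$, and an anchored variant converges strongly, with residual $O(1/k)$. We need no strong convexity, no Lipschitz gradient and no bound on the distance to a solution.
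\end{abstract}

\section{Introduction}\label{sec:int}

We are concerned with the inclusion
\begin{equation}\label{eq:prob}
0\in\sum_{i=1}^n G_i^*(\underbrace{A_i+C_i+D_i}_{T_i})G_i(z),
\end{equation}
in which the $G_i$ are bounded linear, the $A_i$ are maximal monotone, the $C_i$ are cocoercive, and $D_i=\nabla h_i$ for convex functions $h_i$ with $m$-Lipschitz Hessians. It is the model of Alves~\cite{alves} when the smooth blocks are gradients and there are no merely Lipschitz blocks $B_i$. It contains the composite minimization problem that motivates that paper.

\medskip\noindent
{\bf The correction term.}
Write $D_{(u)}$ for the linearization of a map $D$ at $u$. Given a primal point $z$ and dual points $w_i$, the algorithm of~\cite{alves} computes
\begin{equation}\label{eq:alves}
\begin{aligned}
x_i&=J_{\rho_i(A_i+D_{i\,(G_iz)})}\big(G_iz+\rho_iw_i-\rho_iC_i(G_iz)\big),\\
y_i&=w_i+\frac{G_iz-x_i}{\rho_i}+\big[D_i(x_i)-D_{i\,(G_iz)}(x_i)\big],
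\end{aligned}
\end{equation}
with $\rho_i$ found by bisection. It then projects onto a half-space built from the pairs $(x_i,y_i)$, as in~\cite{es}. The bracket in \eqref{eq:alves} is a second-order version of the correction that Tseng~\cite{tseng} attaches to a forward step on a Lipschitz operator.

Forward steps on cocoercive operators carry no such correction~\cite{bad}. By the Baillon--Haddad theorem~\cite{bh}, the Lipschitz gradient of a convex function therefore never needs one. Our question is whether this persists at second order:
\begin{center}
\emph{Can a splitting method use one Newton step on a convex function\\ as if it were the resolvent?}
\end{center}

\noindent
{\bf Why error estimates do not decide it.}
A Newton step of length $s$ misses the resolvent by $O(\rho ms^2)$. At distance $R$ from the solutions, this may increase the squared distance by $\rho ms^2R$, whereas an exact step decreases it by about $s^2$. The comparison proves convergence only if $\rho mR$ is small, which restricts the stepsize through an unknown quantity. Small relative errors $\rho ms$ do not help. The theory of inexact resolvents~\cite{eb} applies once the errors are summable, but that is what has to be proved.

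\medskip\noindent
{\bf Main contributions of this work.}
\begin{enumerate}
\item With the linearization point of \eqref{eq:alves}, the answer is no. If the bracket is deleted, the algorithm of~\cite{alves} can cycle on a convex minimization problem in $\R^4$, whatever the bisection tolerances (Theorem~\ref{th:cycle}).
\item If each $D_i$ is linearized at the previous $x_i$, the answer is yes for the methods of Spingarn~\cite{sp}, Douglas--Rachford~\cite{lm} and Davis--Yin~\cite{dy}. The stepsize is fixed and unrelated to $m$, and finitely many iterations are under-relaxed by an explicit rule. The Newton errors are then automatically summable, the iterates converge weakly, and the last-iterate residual is $o(1/\sqrt k)$ (Theorems~\ref{th:gen} and~\ref{th:main}). This covers the iteration of item~1 once its linearization point is moved.
\item One uncorrected Newton step also preserves Halpern acceleration: we obtain strong convergence and residual $O(1/k)$ (Theorem~\ref{th:halpern}).
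\end{enumerate}
The proofs compare the Newton error with the monotonicity gap between \emph{consecutive} resolvent points (Lemma~\ref{lm:bh}). The usual proof that the residual of a splitting method decreases discards this gap. Here it pays for the errors.

The positive results concern fixed stepsizes and gradient blocks. They do not cover forward steps on merely Lipschitz operators, or the arbitrary varying parameters of general projective splitting.

\medskip\noindent
{\bf Newton steps in proximal and splitting algorithms.}
Corrected Newton steps come from the hybrid proximal extragradient framework~\cite{ss,ms}. Its anchored version by Jiang and Yoon~\cite{jy} is optimal up to logarithms for a single inclusion $0\in A(z)+D(z)$, and keeps both the correction and the bisection. Relative-error Douglas--Rachford methods~\cite{ey} run an inner solver until a test is passed.

Uncorrected steps are standard for minimizing one function, where the objective serves as a merit function~\cite{np,mi}. Doikov~\cite{do} recently showed that one Newton step per subproblem suffices in an accelerated proximal method for minimization, with stepsizes computed from a bound on $R$.

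The closest results for splitting concern ADMM. The method DQM~\cite{dqm} replaces each local subproblem by its quadratic model at the previous point, which is also our rule. Its analysis assumes strong convexity and Lipschitz gradients. The analysis of Newton-type ADMM in~\cite{geni} relies on a relative smoothness constant. We know of no earlier theorem for one-step Newton splitting that dispenses with such conditions and with a bound on $R$.

\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{sec:pre} contains the estimates on linearizations and a generic algorithm. Section~\ref{sec:alg} specializes that algorithm to \eqref{eq:prob}, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:anchor} treats anchoring, and Section~\ref{sec:cycle} constructs the periodic orbit.

\medskip\noindent
{\bf General notation.}
All Hilbert spaces are real, and $\wto$ denotes weak convergence. We write $J_A=(I+A)^{-1}$, and $\Gr(A)$ for the graph of $A$. For a closed subspace $V$, $P_V$ is the projection and $N_V$ is the normal cone operator. A map $C$ is $\beta$-cocoercive if $\inner{x-y}{Cx-Cy}\ge\beta\norm{Cx-Cy}^2$; the value $\beta=\infty$ means that $C$ is constant. We use $1/\infty=0$ and $1/0=\infty$. For a differentiable map $D$,
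\[
D_{(u)}(x):=D(u)+D'(u)(x-u),\qquad E(u,x):=D(x)-D_{(u)}(x).
\]
Standard facts on monotone operators can be found in~\cite{bc}.

\section{Basic results}\label{sec:pre}

In this section $h$ is a convex, twice differentiable function on a Hilbert space $\XX$. Its Hessian is $m$-Lipschitz, with $m>0$, and $D=\nabla h$.

\begin{lemma}\label{lm:lin}
Let $u,\bar u,x,p\in\XX$, let $\rho>0$ and let $A$ be maximal monotone.
\begin{itemize}
\item[\emph{(a)}] $\norm{E(u,x)}\le\frac m2\norm{x-u}^2$.
\item[\emph{(b)}] $\norm{E(u,x)}\le\norm{E(\bar u,x)}+m\norm{u-\bar u}\big(\norm{x-\bar u}+\frac12\norm{u-\bar u}\big)$.
\item[\emph{(c)}] If $x=J_{\rho(A+D)}(p)$, then $\norm{J_{\rho(A+D_{(u)})}(p)-x}\le\rho\norm{E(u,x)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (a) is Taylor's estimate. Item (b) follows from (a) and the identity
\[
E(u,x)=E(\bar u,x)+E(u,\bar u)+\big(D'(\bar u)-D'(u)\big)(x-\bar u).
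\]
For (c), observe that $x=J_{\rho(A+D_{(u)})}(p-\rho E(u,x))$ and that resolvents are nonexpansive.
\end{proof}

The next inequality plays the role of cocoercivity. Its proof applies Glaeser's bound~\cite{gl} on the gradient of a nonnegative function to a translated Bregman distance. Nesterov~\cite{ne} uses convexity in a similar way to bound third derivatives by second ones.

\begin{lemma}\label{lm:bh}
For all $u,x\in\XX$,
\begin{equation}\label{eq:bh}
\norm{E(u,x)}^2\le 4m\,\norm{x-u}\,\inner{x-u}{D(x)-D(u)}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $s:=x-u\ne0$. By convexity, the function
\[
\phi(w):=h(x+w)-h(u+w)-\inner{D(u+w)}{s}
\]
is nonnegative on $\XX$, and $\phi(0)\le\inner{s}{D(x)-D(u)}$. Since the Hessian is self-adjoint,
\[
\nabla\phi(w)=E(u+w,x+w)=\int_0^1\big[D'(u+w+ts)-D'(u+w)\big]s\,dt.
\]
Hence $\nabla\phi$ is Lipschitz with constant $L=2m\norm s$. It follows that
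$0\le\phi(-\nabla\phi(0)/L)\le\phi(0)-\norm{\nabla\phi(0)}^2/(2L)$, which gives \eqref{eq:bh}.
\end{proof}

\begin{remark}
No constant makes \eqref{eq:bh} true for all monotone maps. For $L>0$, the map $D(s,t)=(s/(4L),\,Lt+\cos s)$ is monotone on $\R^2$ and has a $1$-Lipschitz derivative. At $u=0$ and $x=(\pi,0)$ we have $\norm{E(u,x)}=2$, while $\inner{x-u}{D(x)-D(u)}=\pi^2/(4L)$.
\end{remark}

We now isolate what is needed from a splitting method. Its state is a point $p$ of a Hilbert space $\ZZ$. An exact iteration computes resolvent points $Xp\in\XX$ and moves to $p-Fp$. The same computation with $D_{(u)}$ in place of $D$ produces $X_up$ and $F_up$.

\begin{definition}\label{df:split}
Let $\rho>0$, $0<\nu\le1$ and $\kappa\ge1$. Maps $F,F_u:\ZZ\to\ZZ$ and $X,X_u:\ZZ\to\XX$ $(u\in\XX)$ form a \emph{linearizable splitting} if, for all $p,q\in\ZZ$ and $u\in\XX$,
\begin{itemize}
\item[(H1)] $\inner{p-q}{Fp-Fq}\ge\norm{Fp-Fq}^2+\nu\rho\inner{Xp-Xq}{D(Xp)-D(Xq)}$;
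\item[(H2)] $\norm{Xp-Xq}\le\kappa\norm{p-q}$;
\item[(H3)] $\norm{X_up-Xp}\le\kappa\rho\norm{E(u,Xp)}$ \ and \ $\norm{F_up-Fp}\le\sqrt\nu\,\kappa\rho\norm{E(u,Xp)}$.
\end{itemize}
We then set $\mu:=\kappa^3\rho m$.
\end{definition}

By (H1), $F$ is $1$-cocoercive. In particular, $F$ and $I-\lambda F$ $(0\le\lambda\le1)$ are nonexpansive.

\begin{algo}[Generic splitting with one Newton step]\label{alg:gen}
Choose $p^0\in\ZZ$ and $0<\sigma\le1/8$. Set $x^0=Xp^0$ and $d^0=Fp^0$. For $k=0,1,2,\dots$, let
\begin{align}
&\lambda_k=\min\Big\{1,\frac{\sigma}{\mu\norm{d^k}}\Big\},\qquad p^{k+1}=p^k-\lambda_kd^k,\label{eq:km}\\
&x^{k+1}=X_{x^k}\,p^{k+1},\qquad d^{k+1}=F_{x^k}\,p^{k+1}.\label{eq:newton}
\end{align}
\end{algo}

\section{The problem and the main algorithm}\label{sec:alg}

Let $\HH_0,\dots,\HH_n$ be Hilbert spaces with $\HH_n=\HH_0$. We impose the following conditions on \eqref{eq:prob}, for $i=1,\dots,n$.
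\begin{itemize}
\item[(A1)] $G_i:\HH_0\to\HH_i$ is bounded and linear, and $G_n=I$.
\item[(A2)] $A_i$ is maximal monotone on $\HH_i$.
\item[(A3)] $C_i:\HH_i\to\HH_i$ is $\beta$-cocoercive, with $\beta\in(0,\infty]$.
\item[(A4)] $D_i=\nabla h_i$, where $h_i:\HH_i\to\R$ is convex with an $m$-Lipschitz Hessian and $m>0$.
\item[(A5)] Problem \eqref{eq:prob} has a solution.
\end{itemize}
On $\XX=\HH_1\times\dots\times\HH_n$, let $A$, $C$, $D$ and $T=A+C+D$ be the product operators. Then $D$ is the gradient of $\sum_ih_i(x_i)$, whose Hessian is $m$-Lipschitz. Set
\[
V=\{(G_1z,\dots,G_nz)\mid z\in\HH_0\},\qquad\text{so that}\qquad V^\perp=\Big\{w\in\XX\ \Big|\ \sum_{i=1}^nG_i^*w_i=0\Big\}.
\]
The extended solution set of projective splitting can be identified with
\[
\mathcal S=\{(z,w)\in\HH_0\times V^\perp\mid w_i\in T_i(G_iz),\ i=1,\dots,n\}.
\]
For a stepsize $\rho$, we measure accuracy by
\[
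\res(x):=\dist(x,V)+\rho\inf_{y\in T(x)}\dist(y,V^\perp).
\]

\begin{algo}[Splitting with one Newton step for problem \eqref{eq:prob}]\label{alg:main}
Choose $0<\rho<4\beta$, $0<\nu\le1-\rho/(4\beta)$, $0<\sigma\le1/8$ and $(x_i^0,a_i^0)\in\Gr(A_i)$. Set $p_i^0=x_i^0+\rho\big(a_i^0+D_i(x_i^0)\big)$. For $k=0,1,2,\dots$, compute, with $i=1,\dots,n$:
\begin{enumerate}
\item $y_i^k=(p_i^k-x_i^k)/\rho+C_i(x_i^k)$;
\item $z^k=\big(\sum_jG_j^*G_j\big)^{-1}\sum_jG_j^*(x_j^k-\rho y_j^k)$;
\item $d_i^k=\nu\,(x_i^k-G_iz^k)$;
\item $p_i^{k+1}=p_i^k-\lambda_kd_i^k$, where $\lambda_k=\min\{1,\ \sigma/(\rho m\norm{d^k})\}$;
\item $x_i^{k+1}=J_{\rho(A_i+D_{i\,(x_i^k)})}(p_i^{k+1})$.
\end{enumerate}
\end{algo}

\noindent
Some comments on Algorithm~\ref{alg:main} are in order.
\begin{itemize}
\item[(i)] An iteration evaluates $C_i$, $D_i$ and $D_i'$ at the single point $x_i^k$ and solves one linearized inclusion per block. If $A_i=0$, that inclusion is a linear system. No resolvent of $A_i+D_i$ is computed, even at initialization.
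\item[(ii)] With exact resolvents in step~5, this is the Davis--Yin method for $0\in T+N_V$. If also $C=0$, it is a relaxed form of Spingarn's method, and any $\rho>0$ is allowed. The range $\rho<4\beta$ is the one known for the exact method~\cite{at}.
\item[(iii)] The inverse in step~2 can be avoided by the device of~\cite{ov}. Take $\Lambda\ge\norm{\sum_jG_j^*G_j}$ and add to \eqref{eq:prob} a block with $A_0=C_0=D_0=0$ and $G_0=(\Lambda I-\sum_{j\ge1}G_j^*G_j)^{1/2}$. If $x_0^0=G_0\hat z^0$, then $p_0^k=x_0^k=G_0\hat z^k$, where
\[
z^k=\hat z^k+\frac1\Lambda\sum_{j\ge1}G_j^*(x_j^k-\rho y_j^k-G_j\hat z^k),\qquad
\hat z^{k+1}=\hat z^k-\lambda_k\nu(\hat z^k-z^k).
\]
The number $\norm{d_0^k}^2$ involves only $G_0^2$. Thus the $G_j$ and $G_j^*$ are merely evaluated, and all results below apply.
\item[(iv)] For $n=2$, $G_1=I$, $C=0$ and $\nu=1$, the algorithm is a projective splitting iteration with relaxation parameters $\lambda_k$; see Section~\ref{sec:cycle}.
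\end{itemize}

\section{Convergence analysis of Algorithm \ref{alg:main}}\label{sec:conv}

We first verify Definition~\ref{df:split} for the Davis--Yin method, allowing Newton steps in both of its resolvents. The Douglas--Rachford method is the case $C=0$. We then analyze Algorithm~\ref{alg:gen} and return to \eqref{eq:prob} in Theorem~\ref{th:main}.

\begin{proposition}\label{pr:dy}
On a Hilbert space $\ZZ$, let $A$ and $\tilde A$ be maximal monotone, let $C$ be $\beta$-cocoercive, and let $D$ and $\tilde D$ be gradients of convex functions with $m$-Lipschitz Hessians. For $0<\rho<4\beta$ and $0<\nu\le1-\rho/(4\beta)$, set
\[
x=J_{\rho(A+D)}(p),\qquad\tilde x=J_{\rho(\tilde A+\tilde D)}(2x-p-\rho Cx),\qquad Fp=\nu(x-\tilde x).
\]
Define $F_u$ and $X_u$ by replacing $D$ and $\tilde D$ with their linearizations.
\begin{itemize}
\item[\emph{(a)}] With $Xp=(x,\tilde x)$, this is a linearizable splitting for $D\times\tilde D$, with $\kappa=\sqrt{10}$.
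\item[\emph{(b)}] If $\tilde D=0$ and $Xp=x$, it is a linearizable splitting for $D$, with $\kappa=1$.
\item[\emph{(c)}] Algorithm~\ref{alg:main} is Algorithm~\ref{alg:gen} for the splitting in \emph{(b)} with $\tilde A=N_V$. In this case $F$ has a zero.
\end{itemize}
\end{proposition}
\begin{proof}
Put $g=x-\tilde x$ and $c=Cx$, and let $\delta$ denote the difference between two evaluations. Monotonicity of $A$ and $\tilde A$ gives
\begin{align}
\inner{\delta x}{\delta p-\delta x}&\ge\rho\inner{\delta x}{\delta D(x)},\label{eq:dy1}\\
\inner{\delta x-\delta g}{\delta x+\delta g-\delta p-\rho\,\delta c}&\ge\rho\inner{\delta\tilde x}{\delta\tilde D(\tilde x)}.\nonumber
\end{align}
By cocoercivity, $\inner{\delta x-\delta g}{\delta c}\ge-\norm{\delta g}^2/(4\beta)$. The second inequality therefore implies
\begin{equation}\label{eq:dy2}
\norm{\delta x}^2-\inner{\delta x-\delta g}{\delta p}\ge\nu\norm{\delta g}^2+\rho\inner{\delta\tilde x}{\delta\tilde D(\tilde x)}.
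\end{equation}
Adding \eqref{eq:dy1} and \eqref{eq:dy2} and multiplying by $\nu$ proves (H1) in both cases.

(a) The map $2I-\rho C$ is $2$-Lipschitz because $\rho<4\beta$. Hence $\norm{\delta x}\le\norm{\delta p}$ and $\norm{\delta\tilde x}\le3\norm{\delta p}$, which gives (H2). Let $e_1$ and $e_2$ be the norms of the two components of $\rho E(u,Xp)$. By Lemma~\ref{lm:lin}(c), linearization moves $x$ by at most $e_1$ and $\tilde x$ by at most $2e_1+e_2$. So it moves both $Xp$ and $g$ by at most $3e_1+e_2\le\sqrt{10}\,\rho\norm{E(u,Xp)}$. Since $\nu\le\sqrt\nu$, (H3) follows.

(b) Property (H2) is the nonexpansiveness of the resolvent, and the first half of (H3) is Lemma~\ref{lm:lin}(c). Inequality \eqref{eq:dy2} holds for arbitrary pairs $(p,x)$, since it uses only the definition of $\tilde x$. With $\delta p=0$ it gives $\norm{\nu\,\delta g}\le\sqrt\nu\norm{\delta x}$, which yields the second half of (H3).

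(c) The initialization gives $x^0=Xp^0$. Steps 1--3 compute
\begin{equation}\label{eq:dk}
d^k=\nu\big(x^k-P_V(2x^k-p^k-\rho Cx^k)\big)=\nu\big(P_{V^\perp}x^k+\rho P_Vy^k\big),
\end{equation}
and $\mu=\rho m$. By (A5) there is $(z,w)\in\mathcal S$. With $x=(G_iz)_i$, the point $x+\rho(w-Cx)$ is a zero of $F$.
\end{proof}

Consider now a linearizable splitting and any sequence $(p^k)$. Let $x^0=Xp^0$ and $d^0=Fp^0$, and define $x^k$ and $d^k$ by \eqref{eq:newton}. We compare these with the exact quantities, writing
\begin{gather*}
\bar x^k=Xp^k,\qquad\bar d^k=Fp^k,\qquad\xi^k=d^k-\bar d^k,\qquad t_k=\norm{p^{k+1}-p^k},\\
\Delta_k=\rho\inner{\bar x^{k+1}-\bar x^k}{D(\bar x^{k+1})-D(\bar x^k)},\qquad
\eps_0=0,\qquad\eps_{k+1}=\kappa\rho\norm{E(x^k,\bar x^{k+1})}.
\end{gather*}
By (H3),
\begin{equation}\label{eq:err}
\norm{x^k-\bar x^k}\le\eps_k\qquad\text{and}\qquad\norm{\xi^k}\le\sqrt\nu\,\eps_k.
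\end{equation}

\begin{lemma}\label{lm:track}
Let $0<\sigma\le1/8$ and suppose that $\mu t_k\le\sigma$ for $k<N$. Then, for $k<N$:
\begin{itemize}
\item[\emph{(a)}] $\eps_{k+1}\le\frac\mu2(t_k+\eps_k)^2$ and $\mu\eps_{k+1}\le\sigma^2$.
\item[\emph{(b)}] $\eps_{k+1}\le\sqrt{4\mu t_k\Delta_k}+\frac{17}{16}\sigma\eps_k$.
\item[\emph{(c)}] $\eps_{k+1}^2\le\sigma(5\Delta_k+\eps_k^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (H2) and \eqref{eq:err}, $\norm{\bar x^{k+1}-x^k}\le\kappa(t_k+\eps_k)$. Lemma~\ref{lm:lin}(a) gives the first bound. The second follows by induction, since $\frac12(\sigma+\sigma^2)^2\le\sigma^2$.

(b) Lemma~\ref{lm:lin}(b), with $u=x^k$ and $\bar u=\bar x^k$, gives
\[
\eps_{k+1}\le\kappa\rho\norm{E(\bar x^k,\bar x^{k+1})}+\mu\eps_k\big(t_k+\tfrac12\eps_k\big).
\]
The first term is at most $\sqrt{4\mu t_k\Delta_k}$ by Lemma~\ref{lm:bh} and (H2). The second is at most $(\sigma+\sigma^2/2)\eps_k$.

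(c) Square (b), using $(b+c)^2\le\frac76b^2+7c^2$ and $7(17/16)^2\sigma\le1$.
\end{proof}

The next lemma shows that a modified residual decreases. It makes no reference to a solution.

\begin{lemma}\label{lm:res}
For Algorithm~\ref{alg:gen}, let $v_k=(\norm{\bar d^k}^2+2\nu\eps_k^2)^{1/2}$. For all $k\ge0$:
\begin{itemize}
\item[\emph{(a)}] $v_{k+1}^2\le v_k^2-\frac34\nu\,(\eps_k^2+\Delta_k/\lambda_k)$.
\item[\emph{(b)}] $\norm{d^k}^2\le\frac32v_k^2$ and $\lambda_k\mu v_k\le\frac43\sigma$.
\item[\emph{(c)}] $\lambda_{k+1}\le\frac94\lambda_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Rule \eqref{eq:km} gives $\mu t_k\le\sigma$, so Lemma~\ref{lm:track} applies for every $k$.

(a) Let $\delta=\bar d^{k+1}-\bar d^k$. By (H1), $-\lambda_k\inner{d^k}{\delta}\ge\norm\delta^2+\nu\Delta_k$. Since $\lambda_k\le1$,
\begin{align*}
\norm{\bar d^{k+1}}^2-\norm{\bar d^k}^2&=2\inner{d^k}{\delta}-2\inner{\xi^k}{\delta}+\norm\delta^2\\
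&\le-\norm\delta^2-2\inner{\xi^k}{\delta}-2\nu\Delta_k/\lambda_k\ \le\ \nu\eps_k^2-2\nu\Delta_k/\lambda_k.
\end{align*}
Now add $2\nu\eps_{k+1}^2\le\frac\nu4(5\Delta_k/\lambda_k+\eps_k^2)$, which follows from Lemma~\ref{lm:track}(c).

(b) The first bound follows from \eqref{eq:err} and the Cauchy--Schwarz inequality. Also $v_k\le\norm{d^k}+(1+\sqrt2)\eps_k$, so $\lambda_k\mu v_k\le\sigma+(1+\sqrt2)\sigma^2\le\frac43\sigma$.

(c) Since $F$ is nonexpansive, $\norm{d^k-d^{k+1}}\le t_k+\eps_k+\eps_{k+1}\le\frac54\sigma/\mu$. As $1/\lambda_k=\max\{1,\mu\norm{d^k}/\sigma\}$, we get $1/\lambda_k\le1/\lambda_{k+1}+\frac54\le\frac{9}{4\lambda_{k+1}}$.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg:gen}]\label{th:gen}
Consider a linearizable splitting such that $F$ has a zero, and set
\[
R=\dist(p^0,F^{-1}(0)),\qquad\Omega=\min\{\mu\norm{d^0},2\sigma\},\qquad K=e^{144\,\Omega}.
\]
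\begin{itemize}
\item[\emph{(a)}] The errors are summable: $\sum_{k\ge0}\lambda_k\norm{d^k-Fp^k}\le34K\sqrt\Omega\,R$.
\item[\emph{(b)}] For all $k\ge0$, $\lambda_k\norm{d^k}^2\le12K^2R^2/(k+1)$. Moreover, $\lambda_k=1$ whenever $k+1\ge12(K\mu R/\sigma)^2$.
\item[\emph{(c)}] The quantities $\norm{d^k}$, $\norm{Fp^k}$ and $\eps_k$ are $o(1/\sqrt k)$.
\item[\emph{(d)}] $(p^k)$ converges weakly to a zero of $F$.
\end{itemize}
\end{theorem}
\begin{proof}
Define
\[
\eta_k=\lambda_k\sqrt\nu\,\eps_k,\qquad a_k=\lambda_kv_k^2,\qquad\omega_k=\mu\lambda_k^3(v_k-v_{k+1}).
\]
The sequence $(v_k)$ is nonincreasing, and $v_0=\norm{d^0}$. By Lemma~\ref{lm:res}(b), $\lambda_k\le\min\{1,4\sigma/(3s)\}$ for $0<s\le\mu v_k$. Therefore
\begin{equation}\label{eq:omega}
\sum_{k\ge0}\omega_k\le\int_0^{\mu\norm{d^0}}\min\Big\{1,\frac{4\sigma}{3s}\Big\}^3ds\le\Omega.
\end{equation}

We first bound the errors by the decrease of $v_k$. Lemma~\ref{lm:res} gives $t_k\le\sqrt{3/2}\,\lambda_kv_k$ and $\nu\Delta_k\le\frac83\lambda_kv_k(v_k-v_{k+1})$. Hence $\lambda_k^2\nu\cdot4\mu t_k\Delta_k\le13.1\,a_k\omega_k$. By Lemmas~\ref{lm:track}(b) and~\ref{lm:res}(c),
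\begin{equation}\label{eq:eta}
\eta_{k+1}\le\frac94\Big(\sqrt{13.1\,a_k\omega_k}+\frac{17}{128}\eta_k\Big)\le8.4\sqrt{a_k\omega_k}+0.3\,\eta_k.
\end{equation}

Next we bound $\sum a_k$. If $Fq=0$, then (H1) gives $\inner{p^k-q}{\bar d^k}\ge\norm{\bar d^k}^2$. Since $p^{k+1}=p^k-\lambda_k\bar d^k-\lambda_k\xi^k$,
\begin{equation}\label{eq:fejer}
\norm{p^{k+1}-q}\le\big(\norm{p^k-q}^2-\lambda_k\norm{\bar d^k}^2\big)^{1/2}+\eta_k.
\end{equation}
Let $q$ be the zero nearest to $p^0$, and set
\[
L_k=\big(\norm{p^k-q}^2+3v_k^2\big)^{1/2},\qquad M_k=L_k+\tfrac{10}7\eta_k.
\]
As $F$ is nonexpansive, $v_0\le R$, so $M_0\le2R$. By Lemma~\ref{lm:res}(a), $3(v_k^2-v_{k+1}^2)\ge2\lambda_k\nu\eps_k^2$. With \eqref{eq:fejer} and the triangle inequality in $\R^2$, this gives $L_{k+1}\le(L_k^2-a_k)^{1/2}+\eta_k$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality,
\begin{align*}
M_{k+1}&\le(L_k^2-a_k)^{1/2}+12\sqrt{a_k\omega_k}+\tfrac{10}7\eta_k\\
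&\le(1+288\,\omega_k)^{1/2}\,(L_k^2-a_k/2)^{1/2}+\tfrac{10}7\eta_k.
\end{align*}
Consequently $M_{k+1}^2\le e^{288\omega_k}(M_k^2-a_k/2)$. Iterating and using \eqref{eq:omega}, we obtain
\begin{equation}\label{eq:suma}
\sum_{k\ge0}a_k\le2K^2M_0^2\le8K^2R^2.
\end{equation}

(a) Since $\eta_0=0$, summing \eqref{eq:eta} gives $\sum\eta_k\le12\sum\sqrt{a_k\omega_k}$. By \eqref{eq:omega} and \eqref{eq:suma}, this is at most $12\sqrt{8\Omega}\,KR$. Finally, $\lambda_k\norm{\xi^k}\le\eta_k$.

(b) The function $\chi(s)=\min\{s^2,\sigma s/\mu\}$ is increasing on $[0,\infty)$. For $j\le k$, Lemma~\ref{lm:res} gives
\[
\lambda_k\norm{d^k}^2=\chi(\norm{d^k})\le\chi\big(\sqrt{3/2}\,v_j\big)\le\tfrac32a_j.
\]
Average over $j\le k$ and use \eqref{eq:suma}. If $\lambda_k<1$, then $\lambda_k\norm{d^k}^2>\sigma^2/\mu^2$, which proves the second claim.

(c) By (b) and \eqref{eq:suma}, the nonincreasing sequence $(v_k^2)$ is summable. Hence $v_k^2=o(1/k)$.

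(d) Since $\sum\eta_k<\infty$, \eqref{eq:fejer} shows that $\norm{p^k-q}$ converges for every zero $q$ of $F$. As $F$ is maximal monotone and $Fp^k\to0$, every weak cluster point of $(p^k)$ is a zero. Opial's lemma completes the proof.
\end{proof}

By (a), the whole trajectory stays within $34K\sqrt\Omega\,R$ of the one computed with exact resolvents and the same $\lambda_k$. The constants are crude. The factor $K$ is bounded independently of the problem, and it tends to $1$ as $\sigma$ or $\mu\norm{d^0}$ tends to $0$.

\begin{theorem}[Weak convergence of Algorithm~\ref{alg:main}]\label{th:main}
Under \emph{(A1)--(A5)}, there is $(z^\infty,w^\infty)\in\mathcal S$ such that
\[
z^k\wto z^\infty,\qquad x_i^k\wto G_iz^\infty,\qquad y_i^k\wto w_i^\infty\qquad(i=1,\dots,n).
\]
Moreover, $\lambda_k=1$ for all large $k$, and $\res(x^k)=o(1/\sqrt k)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:dy}(c), Theorem~\ref{th:gen} applies. So $\lambda_k=1$ for large $k$, and $p^k\wto p^\infty$. Let $\bar y^k=(p^k-\bar x^k)/\rho+C\bar x^k$. The sequence $(\bar x^k,\bar y^k)$ is bounded and lies in $\Gr(T)$. As in \eqref{eq:dk}, $Fp^k\to0$ means that $P_{V^\perp}\bar x^k\to0$ and $P_V\bar y^k\to0$. In particular, $\inner{\bar x^k}{\bar y^k}\to0$.

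Let $(x,y)$ be the weak limit of a subsequence of $(\bar x^k,\bar y^k)$. Then $(x,y)\in V\times V^\perp$. Along that subsequence,
\[
0\le\inner{\bar x^k-x'}{\bar y^k-y'}\to\inner{x-x'}{y-y'}\qquad\text{for all }(x',y')\in\Gr(T).
\]
Maximality of $T$ gives $y\in T(x)$. Taking $(x',y')=(x,y)$ and using cocoercivity, we get $C\bar x^k\to Cx$ along the subsequence. Thus $p^\infty=x+\rho(y-Cx)$, so $x=Xp^\infty$, and $y$ is also determined by $p^\infty$. The whole sequence $(\bar x^k,\bar y^k)$ therefore converges weakly to $(x,y)$.

Since $\eps_k\to0$, the same holds for $(x^k,y^k)$. Also $z^k=x_n^k-d_n^k/\nu$. Hence $(z^\infty,w^\infty)=(x_n,y)$ has the required properties.

Finally, $y^k+E(x^{k-1},x^k)\in T(x^k)$ for $k\ge1$. By \eqref{eq:dk} and Lemma~\ref{lm:lin}(a),
\begin{equation}\label{eq:res}
\res(x^k)\le\frac{\sqrt2}{\nu}\norm{d^k}+\frac\mu2(t_{k-1}+\eps_{k-1}+\eps_k)^2.
\end{equation}
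This is $o(1/\sqrt k)$ by Theorem~\ref{th:gen}(c).
\end{proof}

\section{Anchored variant}\label{sec:anchor}

We now keep \eqref{eq:newton} and replace \eqref{eq:km} by Halpern's update~\cite{ha}:
\begin{equation}\label{eq:halpern}
p^{k+1}=\frac1{k+2}\,p^0+\frac{k+1}{k+2}\,(p^k-d^k).
\end{equation}
With exact evaluations, its residual is $O(1/k)$~\cite{li}. No deterministic black-box method for nonexpansive maps has a better order~\cite{pr}. Inexact versions such as~\cite{di} prescribe the accuracy of each resolvent, whereas we take one Newton step. The potential function below is of the type used in~\cite{di}.

\begin{theorem}[Strong convergence]\label{th:halpern}
Consider a linearizable splitting such that $F$ has a zero, and let $R=\dist(p^0,F^{-1}(0))$. Start from $x^0=Xp^0$ and $d^0=Fp^0$, with $\mu\norm{d^0}\le1/64$. Then the iteration \eqref{eq:halpern}, \eqref{eq:newton} satisfies
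\[
\norm{Fp^k}\le\frac{5R}{2(k+1)}\quad(k\ge0)\qquad\text{and}\qquad\nu\sum_{k\ge0}(k+1)^2\eps_k^2\le9R^2.
\]
Moreover, $(p^k)$ converges strongly to the zero of $F$ nearest to $p^0$.
\end{theorem}
\begin{proof}
Translate so that $p^0=0$. Put $r=\norm{d^0}$, $c_k=(k+1)(k+2)$ and
\[
U_k=\frac{k(k+1)}2\norm{\bar d^k}^2+(k+1)\inner{\bar d^k}{p^k}.
\]
From \eqref{eq:halpern},
\begin{equation}\label{eq:incr}
p^{k+1}-p^k=-\frac{p^{k+1}}{k+1}-d^k=-\frac{p^k+(k+1)d^k}{k+2}.
\end{equation}
Let $\delta=\bar d^{k+1}-\bar d^k$. Pairing the first expression in \eqref{eq:incr} with $\bar d^{k+1}$ and the second with $\bar d^k$ gives the identity
\[
U_{k+1}-U_k=c_k\Big(\tfrac12\norm\delta^2-\inner{\xi^k}{\delta}-\inner{p^{k+1}-p^k}{\delta}\Big)-(k+1)\inner{\xi^k}{\bar d^k}.
\]
By (H1), \eqref{eq:err} and Young's inequality,
\[
U_{k+1}-U_k\le\nu c_k\big(\tfrac12\eps_k^2-\Delta_k\big)+\tfrac54\nu c_k\eps_k^2+\tfrac15\norm{\bar d^k}^2.
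\]
The last term can be omitted for $k=0$, because $\xi^0=0$.

Suppose that $\mu t_k\le1/32$ for $k<N$. Lemma~\ref{lm:track}(c) then gives $\Delta_k\ge\frac{32}5\eps_{k+1}^2-\frac15\eps_k^2$. Since $c_{k+1}\le3c_k$,
\[
U_{k+1}-U_k\le2\nu c_k\eps_k^2-\tfrac{32}{15}\nu c_{k+1}\eps_{k+1}^2+\tfrac15\norm{\bar d^k}^2.
\]
Summing, with $U_0=\eps_0=0$, we obtain
\begin{equation}\label{eq:U}
U_N+\frac{2\nu}{15}\sum_{k=1}^Nc_k\eps_k^2\le\frac15\sum_{k=1}^{N-1}\norm{\bar d^k}^2.
\end{equation}

We next show by induction that $\norm{\bar d^k}\le\frac54r$ and $\eps_k\le\frac1{12}r$. Both hold for $k=0$. Assume them for $k<N$, so that $\norm{d^k}\le\frac43r$ for these $k$. Since $(k+1)p^k=-\sum_{j<k}(j+1)d^j$, we have $\norm{p^k}\le\frac23kr$ for $k\le N$. By \eqref{eq:incr}, $t_k\le2r\le1/(32\mu)$ for $k<N$.

Thus \eqref{eq:U} holds, and Lemma~\ref{lm:track}(a) gives $\eps_N\le\frac\mu2(\frac{25}{12}r)^2\le\frac1{12}r$. Monotonicity of $F$ gives $\inner{\bar d^N}{p^N}\ge\inner{d^0}{p^N}\ge-\frac23Nr^2$. Inserting this in \eqref{eq:U} yields
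\[
\norm{\bar d^N}^2\le\Big(\frac43+\frac58\cdot\frac{N-1}{N(N+1)}\Big)r^2\le\Big(\frac43+\frac5{48}\Big)r^2\le\frac{25}{16}r^2.
\]
This closes the induction. In particular, \eqref{eq:U} holds for every $N\ge1$.

Now let $s_k=\sqrt{c_k}\norm{\bar d^k}$. Applying (H1) with the zero nearest to $p^0$ gives $\inner{\bar d^N}{p^N}\ge\norm{\bar d^N}^2-R\norm{\bar d^N}$. Hence $U_N\ge\frac12s_N^2-Rs_N$. Since $\sum_{k\ge1}1/c_k=1/2$, the right side of \eqref{eq:U} is at most $\frac58R^2$ if $s_k\le\frac52R$ for $1\le k<N$. In that case $s_N\le\frac52R$ as well. Together with $\norm{\bar d^0}\le R$, this proves the first bound. The second follows from \eqref{eq:U} and $U_N\ge-R^2/2$, because $\frac{15}2(\frac58+\frac12)\le9$.

Let $(\tilde p^k)$ be the exact Halpern sequence for $I-F$ started at $p^0$. Since $I-F$ is nonexpansive,
\[
(k+1)\norm{p^k-\tilde p^k}\le\sum_{j<k}(j+1)\norm{\xi^j}\le3R\sqrt k.
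\]
Wittmann's theorem~\cite{wi} states that, for a nonexpansive map of a Hilbert space with a fixed point, Halpern's iteration with weights $1/(k+2)$ converges strongly to the fixed point nearest to the anchor. It applies to $(\tilde p^k)$, and $(p^k)$ has the same limit.
\end{proof}

\begin{corollary}
Assume \emph{(A1)--(A5)}. In Algorithm~\ref{alg:main}, replace step~4 by \eqref{eq:halpern}, and take $\nu$ small enough that
\[
64\,\nu\rho m\Big(\sum_{i=1}^n\norm{x_i^0-G_iz^0}^2\Big)^{1/2}\le1.
\]
Then $(z^k,y^k)$ converges strongly to a point $(z^\infty,w^\infty)\in\mathcal S$. Moreover, $x_i^k\to G_iz^\infty$ for each $i$, and $\res(x^k)=O(1/k)$.
\end{corollary}
\begin{proof}
The points $x^0$ and $z^0$ do not depend on $\nu$, so the condition can always be met. It says that $\mu\norm{d^0}\le1/64$. Theorem~\ref{th:halpern} gives $p^k\to p^\infty$ with $Fp^\infty=0$. With \eqref{eq:err} and \eqref{eq:incr}, it also shows that $\eps_k$, $\norm{d^k}$ and $t_k$ are $O(1/k)$. Hence $x^k\to Xp^\infty$, and steps 1--2 give the other limits. The rate follows from \eqref{eq:res}.
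\end{proof}

\section{The choice of the linearization point}\label{sec:cycle}

Consider \cite[Algorithm~2]{alves} with $n=2$, $G_1=G_2=I$, no Lipschitz or cocoercive blocks, a common stepsize $\rho$ and the metric parameter $\gamma=\rho^{-2}$. Write $w_1=w$ and $w_2=-w$. With the bracket in \eqref{eq:alves} deleted, an iteration from $(z,w)$ computes
\begin{equation}\label{eq:ps1}
x_i=J_{\rho(A_i+D_{i\,(z)})}(z+\rho w_i),\qquad y_i=w_i+\frac{z-x_i}\rho\qquad(i=1,2).
\end{equation}
Unless $x_1=x_2=z$, the relaxed projection is
\begin{equation}\label{eq:ps2}
z^+=z-\rho^2\alpha(y_1+y_2),\qquad w^+=w-\alpha(x_1-x_2).
\end{equation}
Here $\tau$ is the relaxation parameter and, by the parallelogram law,
\[
\alpha=\tau\,\frac{\sum_i\inner{z-x_i}{y_i-w_i}}{\rho^2\norm{y_1+y_2}^2+\norm{x_1-x_2}^2}=\frac\tau{2\rho}.
\]
The bisection accepts the trial stepsize $\rho$ for a smooth block $i$ if
\begin{equation}\label{eq:test}
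\underline\theta\le\hat\delta\rho+\big(m\rho\norm{x_i-z}\big)^2\le\overline\theta.
\end{equation}

In the variables $p_i=z+\rho w_i$, the update \eqref{eq:ps2} reads $p^+=p-\tau d$ with $d=(z-x_2,\,z-x_1)$. This is the vector produced by steps 1--3 of Algorithm~\ref{alg:main} with $\nu=1$. So, for $\tau=\lambda_k$, the two iterations differ only in the point at which $D_i$ is linearized.

\begin{theorem}[A periodic orbit]\label{th:cycle}
Let $0<\underline\theta<\overline\theta$, $\hat\delta>0$ and $\epsilon>0$, and set $\rho=\underline\theta/\hat\delta$. There are planes $U_1,U_2\subset\R^4$ with $U_1\cap U_2=\{0\}$, and a convex function $h$ with an $m$-Lipschitz Hessian, with the following property. For
\[
A_1=N_{U_1},\qquad D_1=\nabla h,\qquad A_2=N_{U_2},\qquad D_2=0,
\]
problem \eqref{eq:prob} has the unique solution $0$, but the iteration \eqref{eq:ps1}--\eqref{eq:ps2} with $\tau=1$ has a periodic orbit on which $\norm{z}=1$. At every point of this orbit, \eqref{eq:test} holds for $i=1$, and $\rho m\norm d\le\epsilon$.
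\end{theorem}
\begin{proof}
We first take $\rho=1$ and disregard \eqref{eq:test}. For $\tau=1$, the update \eqref{eq:ps2} is
\[
z^+=\tfrac12(x_1+x_2),\qquad w^+=\tfrac12(y_1-y_2).
\]
Identify $\R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}a^*b$. For an integer $N\ge13$, let
\[
\zeta=e^{2\pi\mathrm i/N},\qquad\omega=1-\bar\zeta,\qquad t=|\omega|<\tfrac12.
\]
Then $\omega+\bar\omega=t^2$. Choose unit vectors $z,w\in\mathbb C^2$ with $z^*w=-t^2/(1+t^2)$, and define
\[
x_1=\zeta(z-\omega w),\quad y_1=\zeta(w-\omega z),\quad x_2=\zeta(z+\omega w),\quad y_2=-\zeta(w+\omega z).
\]
Since $\zeta(1-\omega)=1$, direct computation gives
\begin{gather}
x_1+y_1=z+w,\qquad x_2+y_2=z-w,\qquad x_1^*y_1=-2t^2,\qquad x_2^*y_2=0,\label{eq:c1}\\
\tfrac12(x_1+x_2)=\zeta z,\qquad\tfrac12(y_1-y_2)=\zeta w,\qquad0<\norm{x_i-z}\le2t.\label{eq:c2}
\end{gather}
Let $U_i=\mathbb Cx_i$. As $z$ and $w$ are linearly independent, $U_1\cap U_2=\{0\}$ and $z\notin U_1\cup U_2$. In particular, the branch of \cite[Algorithm~2]{alves} for $w_i\in T_i(z)$ is not taken.

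Define $c\in\mathbb C^2$ by $c^*z=1$ and $c^*w=1+t\bar\zeta/\omega$. Then $c^*x_1=1-t$. Since $|c^*w|\le2$ and $|z^*w|\le1/5$, we have $\norm c\le5/2$. Set
\[
h(x)=\psi(|c^*x|),\qquad\psi(r)=\frac M3\max\{r-1+t,\,0\}^3,\qquad M=\frac2{1-t}\le4.
\]
The function $h$ is convex, twice continuously differentiable and zero near the origin. Hence $0$ is the unique solution. For $r>0$ with $r\ne1-t$, we have $|\psi'''(r)|+\psi''(r)/r+\psi'(r)/r^2\le5M$. So $\nabla^2h$ has a Lipschitz constant $m_0$ that does not depend on $N$.

On the segment from $z$ to $x_1$, the number $c^*x$ is real and positive, so $\nabla h(x)=\psi'(c^*x)\,c$ there. Consequently
\[
D_{1\,(z)}(x_1)=\big(\psi'(1)-t\psi''(1)\big)c=-Mt^2c,\qquad x_1^*D_{1\,(z)}(x_1)=-Mt^2(1-t)=-2t^2.
\]
By \eqref{eq:c1}, $y_1-D_{1\,(z)}(x_1)\in U_1^\perp$ and $y_2\in U_2^\perp$. The pairs $(x_i,y_i)$ are therefore those computed by \eqref{eq:ps1}. By \eqref{eq:c2}, $(z^+,w^+)=\zeta(z,w)$. The planes $U_i$ and the function $h$ are invariant under multiplication by $\zeta$. Hence the $k$th iterate is $\zeta^k(z,w)$, and the orbit has period $N$.

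For $\rho=\underline\theta/\hat\delta$, divide $h$, $w$, $y_1$ and $y_2$ by $\rho$. The orbit persists, and $\rho m=m_0$. The middle expression in \eqref{eq:test} lies in $[\underline\theta,\ \underline\theta+4m_0^2t^2]$, and $\rho m\norm d\le\sqrt8\,m_0t$. Since $t\to0$ as $N\to\infty$, both remaining claims hold for large $N$.
\end{proof}

For $\epsilon\le\sigma$, the relaxation rule of Algorithm~\ref{alg:main} returns $\lambda_k=1$ along this orbit. The convergence in Theorem~\ref{th:main} is therefore not an effect of that rule alone. It depends on linearizing at the previous resolvent point.

\end{document}
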